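\documentclass[12pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage{hyperref}

\newcommand{\pr}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\begin{document}

\title{High-Dimensional Regression with Binary Coefficients.\\ A Short Proof of the Squared Error Estimate}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $Y=X\beta^*+W$, where $X$ is an $n\times p$ standard Gaussian matrix, $W$ is Gaussian noise and $\beta^*$ is a binary vector with $k$ ones. Gamarnik and Zadik determined, up to a constant factor, the least value of $\|Y-X\beta\|_2$ over binary $k$-sparse $\beta$. The hard part of their theorem is that exponentially many vectors with no overlap with $\beta^*$ match the first moment bound. We give a short, self-contained proof of the theorem in its full range of parameters.
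\begin{enumerate}
\item[(a)] We replace the case analysis and the large deviation estimates of their second moment argument by one elementary inequality for correlated Gaussian vectors. The second moment is then summed by the binomial theorem.
\item[(b)] The argument gives explicit constants, and it applies to every fixed target $Y$ of norm at most $2\sqrt{kn}$.
\item[(c)] Their all-or-nothing transition for the maximum likelihood estimator and their Overlap Gap Property follow in a few lines each.
\end{enumerate}
\end{abstract}

\section{Introduction}\label{section:Intro}

The subject of this paper is the linear regression model
$$Y=X\beta^*+W$$
with $n$ samples and $p$ features. The matrix $X$ has independent standard normal entries, the noise $W$ has independent $N(0,\sigma^2)$ entries, and the unknown $\beta^*\in\{0,1\}^p$ has exactly $k$ ones. The maximum likelihood estimator minimizes $\|Y-X\beta\|_2$ over all binary vectors with $k$ ones. Its behavior depends on the answer to the following question.
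\begin{center}
\textit{How well can $Y$ be fitted by a vector that misses $\ell$ of the $k$ true features?}
\end{center}

Gamarnik and Zadik \cite{GZ17} (see also the journal article \cite{GZ22}) gave a lower bound on the error for every $\ell$. They proved that it is tight up to a constant factor at $\ell=k$, when $n$ is at least of order $k\log k$ and at most a small multiple of $k\log p$. From this theorem they deduced that the estimator passes from finding almost none of the support to finding almost all of it at
$$n^*=\frac{2k\log p}{\log(1+2k/\sigma^2)},$$
and that the problem has an Overlap Gap Property. The lower bound is a union bound. Nearly all of the work lies in the matching upper bound, which is a long conditional second moment calculation.

Later work has extended these results. Chen, Sheehan and Zadik \cite[Theorem 10.1 and Appendix A.2]{CSZ24} adapted the calculation, again at considerable length, to prove lower bounds for Markov chains when $k=o(p^{1/3})$. Reeves, Xu and Zadik \cite{RXZ19} showed that the all-or-nothing transition holds for the best possible estimator. They use a conditional second moment bound for a likelihood ratio together with an area theorem, and their conclusions concern recovery and detection rather than the optimal squared error. We know of no proof of the squared error estimate other than the original one and its adaptation in \cite{CSZ24}.

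Closely related second moments arise in two other areas. In lossy compression by sparse regression codes \cite{VJT14}, \cite{VT17}, a target of given norm is approximated by a sum of Gaussian columns. There the relative error is a fixed constant, whereas here it may tend to zero arbitrarily fast. For the multidimensional random subset sum problem, Becchetti et al.\ \cite{BCC22} control the variance by keeping only subsets with small pairwise intersections. That restriction discards most of the subsets, while the estimate sought here requires their full number up to a factor $e^{O(n)}$.

\subsection*{Results}

\begin{enumerate}
\item[(a)] We prove the main theorem of \cite{GZ17}, restated as Theorem~\ref{theorem:Main} below, with no added hypothesis. The proof of its difficult half consists of Lemma~\ref{lemma:Pair} and the calculation in Section~\ref{subsection:Upper}. It uses only the formula for the Gaussian density, the binomial theorem and Chebyshev's inequality.

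\item[(b)] The unspecified large constant of \cite{GZ17} becomes explicit. The upper bound is proved at finite $n,p,k$ for a deterministic target, with failure probability at most $16/k$ (Theorem~\ref{theorem:PureNoise}).

\item[(c)] For completeness, we derive the three consequences drawn in \cite{GZ17}: the value of the optimal squared error, the all-or-nothing transition and the Overlap Gap Property.
\end{enumerate}

\subsection{Methods}

We keep the framework of \cite{GZ17}. The lower bound is their first moment argument. For the upper bound we follow them in conditioning on $Y$ and counting the normalized sums of $k$ columns that land in a small cube $A$ around $Y/\sqrt k$. The simplification is in the second moment of this count.

Two sums with $\rho k$ columns in common are Gaussian vectors with correlation $\rho$. Let $u$ be the probability that the second lies in $A$, given that the first is at some point of $A$, and let $\gamma$ be the standard Gaussian measure. There are two easy bounds,
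$$u\le 1\qquad\text{and}\qquad u\le (1-\rho)^{-n}e^{O(\rho n)}\gamma(A).$$
The first is too weak for small $\rho$, and the second blows up as $\rho\to1$. In \cite{GZ17}, bounds of these two kinds are used on either side of a tuned cutoff for $\rho$. This leads to a concavity lemma, a large deviation estimate in $Y$ for each of the two ranges, a union bound over overlaps and a truncation of the moment ratio \cite[Lemmas 3.3, 3.4, 3.6, 3.7 and Proposition 3.5]{GZ17}.

We take instead the geometric mean of the two bounds, \emph{with weights $\rho$ and $1-\rho$}. The singular factor becomes $(1-\rho)^{-(1-\rho)n}\le e^{\rho n}$, and so
$$u\le e^{O(\rho n)}\gamma(A)^{1-\rho}\qquad\text{for all }\rho\in[0,1].$$
The logarithm of this bound is linear in $\rho$. Every common column therefore costs the same factor, and the sum over overlaps is a binomial expansion. There are no cases to distinguish, and $Y$ enters only through a bound on its norm, as it does in \cite{VJT14}.

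Raising a bound on a probability to a power in $[0,1]$ is a classical device, familiar from Gallager's proof of the coding theorem \cite{Gal65}. Our observation is that the power $1-\rho$ linearizes the present problem. The resulting inequality resembles the small-set expansion bound that follows from Gaussian hypercontractivity (see \cite{OD14}). That bound has $\gamma(A)^{2/(1+\rho)}$ where Lemma~\ref{lemma:Pair} has $\gamma(A)^{2-\rho}$, which is not enough here at small $\rho$. The estimate for the generating function of the overlap is standard in sparse detection (see, for example, \cite{ABDL10}). None of these works is used as an input, and every step is proved below.

\paragraph{Organization}
Section~\ref{section:MainResults} fixes the notation and states the theorems. Section~\ref{section:PureNoise} treats a target independent of the matrix and contains the new argument. Section~\ref{section:ProofMain} proves the main theorem, and Sections~\ref{section:Phi2} and~\ref{section:OGP} derive its consequences. Section~\ref{section:Conclusions} lists some remaining questions.

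\section{Model and the Main Results}\label{section:MainResults}

Let $X\in\R^{n\times p}$ have i.i.d.\ $N(0,1)$ entries and columns $X_1,\dots,X_p$. Let $W\sim N(0,\sigma^2I_n)$ be independent of $X$, where $\sigma>0$. Write
$$\mathcal B=\{\beta\in\{0,1\}^p:\|\beta\|_0=k\},$$
where $\|\cdot\|_0$ counts non-zero coordinates. Fix $\beta^*\in\mathcal B$ and set $Y=X\beta^*+W$. The parameters $n,p,\sigma$ may depend on $k$. An event holds with high probability (w.h.p.) if its probability tends to one as $k\to\infty$. Logarithms are natural, and $[p]=\{1,\dots,p\}$.

In the notation of \cite{GZ17}, the maximum likelihood problem is
$$(\Phi_2)\qquad \phi_2=\min_{\beta\in\mathcal B}\ n^{-1/2}\|Y-X\beta\|_2,$$
and $\beta_2$ denotes a minimizer. For $\ell=0,1,\dots,k$, let $\phi_2(\ell)$ be the same minimum taken over those $\beta\in\mathcal B$ with $\|\beta-\beta^*\|_0=2\ell$, an empty minimum being $+\infty$. These values are compared with the function
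$$\Gamma(\zeta)=\sqrt{2\zeta k+\sigma^2}\,\exp\Big(-\frac{\zeta k\log p}{n}\Big),\qquad \zeta\in[0,1].$$

\begin{theorem}\label{theorem:Main}
Let $C>0$ be a constant and assume $k\log k\le Cn$.
\begin{enumerate}
\item[(a)] W.h.p., $\phi_2(\ell)\ge e^{-3/2}\,\Gamma(\ell/k)$ simultaneously for all $0\le\ell\le k$.
\item[(b)] Assume also that $\sigma^2\le 2k$, $D_0\ge e^{15+3C}$ and $n\le k\log p/\log D_0$. Then w.h.p.\ at least $D_0^{n/3}$ vectors $\beta\in\mathcal B$ satisfy $\|\beta-\beta^*\|_0=2k$ and
$$n^{-1/2}\|Y-X\beta\|_2< D_0\,\Gamma(1)=D_0\sqrt{2k+\sigma^2}\,\exp\Big(-\frac{k\log p}{n}\Big).$$
\end{enumerate}
\end{theorem}

This contains \cite[Theorem 2.1]{GZ17}, in which $D_0$ is a sufficiently large constant and $n\le k\log p/(3\log D_0)$. The proof is in Section~\ref{section:ProofMain}.

The next two statements correspond to \cite[Theorems 2.2 and 2.3]{GZ17}. The first locates the optimal value of $\Phi_2$, and the second locates its optimal solution. Both are proved in Section~\ref{section:Phi2}.

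\begin{theorem}\label{theorem:Value}
Fix $\epsilon>0$. Under all the hypotheses of Theorem~\ref{theorem:Main}, w.h.p.
$$e^{-3/2}\min\big(\Gamma(0),\Gamma(1)\big)\le\phi_2\le\min\big((1+\epsilon)\Gamma(0),\,D_0\Gamma(1)\big).$$
\end{theorem}

\begin{theorem}\label{theorem:AllOrNothing}
Fix $\epsilon,C>0$. Assume that $\max\{k,1+2k/\sigma^2\}\le\exp(\sqrt{C\log p})$ and that $\sigma^2/k\to0$. Then, in probability as $k\to\infty$,
$$\frac{\|\beta_2-\beta^*\|_0}{2k}\longrightarrow
\begin{cases}
0&\text{if } n\ge(1+\epsilon)n^*,\\
1&\text{if } C^{-1}k\log k\le n\le(1-\epsilon)n^*.
\end{cases}$$
\end{theorem}

The last statement corresponds to \cite[Theorem 2.5]{GZ17} and is proved in Section~\ref{section:OGP}. It concerns the sublevel sets $S_r=\{\beta\in\mathcal B:n^{-1/2}\|Y-X\beta\|_2<r\}$.

\begin{theorem}[The Overlap Gap Property]\label{theorem:OGP}
In addition to all the hypotheses of Theorem~\ref{theorem:Main}, assume $n^*\le n\le k\log p/(3\log D_0)$. Put $r=D_0\max(\Gamma(0),\Gamma(1))$. Then w.h.p.
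\begin{enumerate}
\item[(a)] no $\beta\in S_r$ has $(2k)^{-1}\|\beta-\beta^*\|_0\in[1/5,1/2]$;
\item[(b)] $\beta^*\in S_r$;
\item[(c)] at least $D_0^{n/3}$ vectors $\beta\in S_r$ have $\|\beta-\beta^*\|_0=2k$.
\end{enumerate}
\end{theorem}

\section{The Pure Noise Model}\label{section:PureNoise}

In the Pure Noise model of \cite{GZ17}, the vector to be fitted is independent of the columns used to fit it. For the upper bound we may as well take that vector to be deterministic.

\begin{theorem}\label{theorem:PureNoise}
Let $k\ge2$, $k\log k\le Cn$, $D_0\ge e^{15+3C}$ and $n\le k\log p/\log D_0$. Fix $y\in\R^n$ with $\|y\|_2\le2\sqrt{kn}$, and fix $J\subseteq[p]$ with $|J|\ge p-k$. With probability at least $1-16/k$, at least $D_0^{n/3}$ sets $S\subseteq J$ of size $k$ satisfy
\begin{equation}\label{eq:Fit}
\Big\|y-\sum_{j\in S}X_j\Big\|_\infty\le D_0\sqrt k\,\exp\Big(-\frac{k\log p}{n}\Big).
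\end{equation}
\end{theorem}

We first record the standard estimate behind the lower bound. We then prove the inequality for pairs and deduce Theorem~\ref{theorem:PureNoise} from it. Throughout, $\gamma$ is the standard Gaussian measure on $\R^n$.

\subsection{The Lower Bound}

\begin{lemma}\label{lemma:SmallBall}
If $G\sim N(0,I_n)$ and $s>0$, then $\pr(\|G\|_2\le s\sqrt n)\le(\sqrt e\,s)^n$.
\end{lemma}

\begin{proof}
By Markov's inequality the probability is at most
\[e^{n/2}\,\E e^{-\|G\|_2^2/(2s^2)}=e^{n/2}(1+s^{-2})^{-n/2}\le(\sqrt e\,s)^n.\qedhere\]
\end{proof}

\subsection{A bound for correlated pairs}

We call $Z,Z'$ a \emph{$\rho$-correlated pair} if they are jointly Gaussian, each has law $\gamma$, and their cross-covariance matrix is $\rho I_n$.

\begin{lemma}\label{lemma:Pair}
Let $A$ be a Borel subset of $\{x\in\R^n:\|x\|_2\le R\sqrt n\}$, and let $Z,Z'$ be a $\rho$-correlated pair with $\rho\in[0,1]$. Then
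$$\pr(Z\in A,\ Z'\in A)\le e^{\rho(R^2+1)n}\,\gamma(A)^{2-\rho}.$$
\end{lemma}

\begin{proof}
This is trivial for $\rho=1$, so let $\rho<1$. Fix $x\in A$. Given $Z=x$, the vector $Z'$ has law $N(\rho x,(1-\rho^2)I_n)$. At a point $z\in A$, the density of this law with respect to $\gamma$ is
$$(1-\rho^2)^{-n/2}\exp\Big(\frac{\|z\|_2^2}{2}-\frac{\|z-\rho x\|_2^2}{2(1-\rho^2)}\Big)
\le(1-\rho)^{-n}e^{\rho\langle x,z\rangle}\le(1-\rho)^{-n}e^{\rho R^2n}.$$
Here we used $\|z-\rho x\|_2^2/(1-\rho^2)\ge\|z-\rho x\|_2^2\ge\|z\|_2^2-2\rho\langle x,z\rangle$. Hence $u=\pr(Z'\in A\mid Z=x)$ is at most $(1-\rho)^{-n}e^{\rho R^2n}\gamma(A)$. Since $u\le1$,
$$u\le u^{1-\rho}\le(1-\rho)^{-(1-\rho)n}\,e^{\rho R^2n}\,\gamma(A)^{1-\rho}\le e^{\rho(R^2+1)n}\,\gamma(A)^{1-\rho},$$
where the last step is $\log\frac1{1-\rho}\le\frac{\rho}{1-\rho}$. Now integrate over $x\in A$ with respect to $\gamma$.
\end{proof}

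\subsection{The Upper Bound}\label{subsection:Upper}

\begin{proof}[Proof of Theorem~\ref{theorem:PureNoise}]
Put $m=|J|$ and $t=D_0\,p^{-k/n}$. The hypotheses give $t\le1$ and $k\le e^{Cn/k}$. They also give $p\ge D_0^{n/k}\ge k^3\ge2k$, so that $m\ge p/2\ge k$. Define
$$A=\frac{y}{\sqrt k}+[-t,t]^n,\qquad Z_S=\frac1{\sqrt k}\sum_{j\in S}X_j.$$
Condition \eqref{eq:Fit} says that $Z_S\in A$. Let $N$ be the number of $k$-element sets $S\subseteq J$ for which it holds.

\emph{First moment.} The cube $A$ lies in the ball of radius $3\sqrt n$ about the origin, so
\begin{equation}\label{eq:Cube}
\gamma(A)\ge(2t)^n(2\pi)^{-n/2}e^{-9n/2}\ge(e^{-5}t)^n=(e^{-5}D_0)^n\,p^{-k}.
\end{equation}
Moreover $\binom mk\ge(m/k)^k\ge(p/k^2)^k\ge p^ke^{-2Cn}$. As $D_0^{2/3}\ge e^{10+2C}$, we get
\begin{equation}\label{eq:FirstMoment}
\E N=\binom mk\gamma(A)\ge(e^{-5-2C}D_0)^n\ge2D_0^{n/3}.
\end{equation}

\emph{Second moment.} The vectors $Z_S,Z_T$ are a $\rho$-correlated pair with $\rho=|S\cap T|/k$. Lemma~\ref{lemma:Pair} with $R=3$ gives
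$$\pr(Z_S\in A,\ Z_T\in A)\le\gamma(A)^2\lambda^{|S\cap T|},\qquad\text{where }\lambda=\Big(\frac{e^{10n}}{\gamma(A)}\Big)^{1/k}.$$
By \eqref{eq:Cube},
$$\lambda\le p\,(e^{15}/D_0)^{n/k}\le p\,e^{-3Cn/k}\le p/k^3.$$
Fix $S$, and let $T$ be a uniformly random $k$-element subset of $J$. A given set $U\subseteq S$ lies in $T$ with probability $\prod_{0\le i<|U|}\frac{k-i}{m-i}\le(k/m)^{|U|}$. Summing over the possible values $U$ of $S\cap T$,
$$\frac{\E N^2}{(\E N)^2}\le\E_T\,\lambda^{|S\cap T|}\le\sum_{U\subseteq S}\Big(\frac{\lambda k}{m}\Big)^{|U|}=\Big(1+\frac{\lambda k}{m}\Big)^k\le\Big(1+\frac2{k^2}\Big)^k\le e^{2/k}.$$
Chebyshev's inequality now yields $\pr(N<\frac12\E N)\le4(e^{2/k}-1)\le16/k$. Together with \eqref{eq:FirstMoment}, this proves the theorem.
\end{proof}

\section{Proof of Theorem~\ref{theorem:Main}}\label{section:ProofMain}

\begin{proof}[Proof of part (a)]
At most $\binom k\ell p^\ell$ vectors $\beta\in\mathcal B$ have $\|\beta-\beta^*\|_0=2\ell$. For each of them,
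$$Y-X\beta=X(\beta^*-\beta)+W\sim N\big(0,(2\ell+\sigma^2)I_n\big).$$
Lemma~\ref{lemma:SmallBall} with $s=e^{-3/2}p^{-\ell/n}$ therefore gives
$$\pr\Big(n^{-1/2}\|Y-X\beta\|_2\le e^{-3/2}\,\Gamma(\ell/k)\Big)\le e^{-n}p^{-\ell}.$$
By the union bound, (a) fails with probability at most $\sum_\ell\binom k\ell e^{-n}=2^ke^{-n}$. This tends to zero because $n\ge C^{-1}k\log k$.
\end{proof}

\begin{proof}[Proof of part (b)]
Let $J=\{j:\beta^*_j=0\}$, a set of size $p-k$. The vector $Y$ is independent of the columns $(X_j)_{j\in J}$. Its entries are i.i.d.\ centered normal with variance $k+\sigma^2\le3k$. Since $n\to\infty$, the law of large numbers gives $\|Y\|_2\le2\sqrt{kn}$ w.h.p.

Condition on such a value of $Y$ and apply Theorem~\ref{theorem:PureNoise}. With conditional probability at least $1-16/k$, it provides at least $D_0^{n/3}$ sets $S\subseteq J$. The indicator vector $\beta$ of each one lies in $\mathcal B$, has $\|\beta-\beta^*\|_0=2k$, and satisfies
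\[n^{-1/2}\|Y-X\beta\|_2\le\|Y-X\beta\|_\infty\le D_0\sqrt k\,p^{-k/n}<D_0\,\Gamma(1).\qedhere\]
\end{proof}

The Pure Noise theorem \cite[Theorem 3.1]{GZ17} follows in the same way. For its lower bound, apply Lemma~\ref{lemma:SmallBall} with $s=e^{-3/2}p^{-k/n}$ to each of the at most $p^k$ candidates. For its upper bound, condition on $Y$ and take $J=[p]$.

\section{The optimization problem $\Phi_2$}\label{section:Phi2}

The deductions in this section and the next are shortened forms of those in \cite{GZ17}. Put $L=\log(1+2k/\sigma^2)$, so that $k\log p=Ln^*/2$. We use three properties of $\Gamma$, valid for $\zeta\in[0,1]$:
\begin{align}
\log\frac{\Gamma(0)}{\Gamma(1)}&=\frac L2\Big(\frac{n^*}{n}-1\Big),\label{eq:Ends}\\
\Gamma(\zeta)&\ge\Gamma(0)^{1-\zeta}\,\Gamma(1)^{\zeta},\label{eq:Concave}\\
\Gamma(\zeta)&\ge\sqrt\zeta\;p^{(1-\zeta)k/n}\,\Gamma(1).\label{eq:Root}
\end{align}
The first follows from the definitions, the second from the concavity of $\log\Gamma$, and the third from $2\zeta k+\sigma^2\ge\zeta(2k+\sigma^2)$. Also, the law of large numbers shows that as $n\to\infty$,
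\begin{equation}\label{eq:Truth}
\frac{\phi_2(0)}{\Gamma(0)}=\frac{\|W\|_2}{\sigma\sqrt n}\longrightarrow1\quad\text{in probability.}
\end{equation}

\begin{proof}[Proof of Theorem~\ref{theorem:Value}]
The lower bound follows from Theorem~\ref{theorem:Main}(a) and \eqref{eq:Concave}. For the upper bound, use $\phi_2\le\min(\phi_2(0),\phi_2(k))$ with \eqref{eq:Truth} and Theorem~\ref{theorem:Main}(b).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{theorem:AllOrNothing}]
The hypotheses give $L\to\infty$ and $L\log k\le C\log p$, whence $k\log k\le Cn^*$. So $k\log k\le Cn$ in both cases. Writing $\hat\zeta=(2k)^{-1}\|\beta_2-\beta^*\|_0$, Theorem~\ref{theorem:Main}(a) shows that w.h.p.
\begin{equation}\label{eq:Optimum}
\Gamma(\hat\zeta)\le e^{3/2}\phi_2.
\end{equation}

\textbf{Case 1}: $n\ge(1+\epsilon)n^*$. By \eqref{eq:Truth}, $\phi_2\le2\Gamma(0)$ w.h.p. Then \eqref{eq:Root} and \eqref{eq:Optimum} give $\hat\zeta^{1/2}\,\Gamma(1)\le2e^{3/2}\Gamma(0)$. By \eqref{eq:Ends},
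$$\hat\zeta\le4e^3\exp\Big(-\frac{\epsilon L}{1+\epsilon}\Big)\longrightarrow0.$$

\textbf{Case 2}: $C^{-1}k\log k\le n\le(1-\epsilon)n^*$. Take $D_0=e^{15+3C}$. For large $k$ we have $\sigma^2\le2k$ and $n\le2k\log p/L\le k\log p/\log D_0$. So $\phi_2\le D_0\Gamma(1)$ w.h.p., by Theorem~\ref{theorem:Main}(b). Then \eqref{eq:Concave} and \eqref{eq:Optimum} give $(\Gamma(0)/\Gamma(1))^{1-\hat\zeta}\le e^{3/2}D_0$. By \eqref{eq:Ends}, $\log(\Gamma(0)/\Gamma(1))\ge\epsilon L/2$, and therefore
\[1-\hat\zeta\le\frac{3+2\log D_0}{\epsilon L}\longrightarrow0.\qedhere\]
\end{proof}

\section{The Overlap Gap Property}\label{section:OGP}

\begin{proof}[Proof of Theorem~\ref{theorem:OGP}]
Since $n\ge n^*$, \eqref{eq:Ends} gives $r=D_0\Gamma(1)\ge D_0\Gamma(0)$. Thus (b) follows from \eqref{eq:Truth}, and (c) is Theorem~\ref{theorem:Main}(b).

For (a), let $\zeta\in[1/5,1/2]$. We have $p^{k/n}\ge D_0^3$ and $D_0\ge5e^3$, so \eqref{eq:Root} gives
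$$e^{-3/2}\,\Gamma(\zeta)\ge(5e^3)^{-1/2}D_0^{3/2}\,\Gamma(1)\ge r.$$
By Theorem~\ref{theorem:Main}(a), w.h.p.\ $\phi_2(\ell)\ge r$ for all $\ell$ with $\ell/k\in[1/5,1/2]$, which is the claim.
\end{proof}

\section{Conclusions and Open Questions}\label{section:Conclusions}

The upper bound on the squared error comes down to one comparison. Each common column raises our bound on the joint probability of two fits by a factor of at most $p/k^3$. On the other hand, there are $k$ columns that might be shared, and each is shared with probability at most $2k/p$. Lemma~\ref{lemma:Pair} makes this comparison valid at all overlaps at once.

We have not optimized the constants, and the gap between $e^{-3/2}$ and $e^{15+3C}$ is large. It is natural to ask whether another choice of the power in Lemma~\ref{lemma:Pair} yields the exact constant in $\phi_2(k)$ when $n=o(k\log p)$. We have also kept the hypothesis $k\log k\le Cn$ of \cite{GZ17}, and have not examined whether the lemma shortens the extension in \cite{CSZ24}. Finally, our upper bound does not reach sample sizes between $k\log p/\log D_0$ and $(2k+\sigma^2)\log p$, a range already singled out in \cite{GZ17}.

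\end{document}
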